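# Convex finite elements in dimension $d$ converge on all regular quasi-uniform meshes exactly when the degree exceeds $2^{d-2}$

Claude

*Autonomous unpublished manuscript*

**Abstract :** We study the approximation of convex functions on a convex polytope of $\mathbb R^d$, $d\ge2$, by convex continuous piecewise polynomials of degree $k$ on prescribed simplicial meshes. We prove that it converges on every shape-regular, quasi-uniform sequence of meshes if and only if $k\ge 2^{d-2}+1$. For $d\ge4$, the same holds without quasi-uniformity. For $k\le 2^{d-2}$, we construct shape-regular, quasi-uniform meshes on which the only possible limits are the convex polynomials of degree at most $k$. The threshold is the same for the uniform approximation of continuous subharmonic functions.

**Keywords :** convexity, finite elements, conformal approximation, locking, supersmoothness

**AMS Classification Codes :** 65N30, 41A29, 41A15, 26B25, 52B70

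## 1 Introduction

Consider a minimization problem

$$\inf\{J(u)\;:\;u \text{ convex on }\Omega\},$$

where $\Omega$ is a convex polytope of $\mathbb R^d$. Newton's problem of least resistance leads to such a constraint, with $d=2$. So does the monopolist's problem [12], in which $d$ is the number of parameters describing a customer and may be large.

A *conformal* method minimizes $J$ over the convex functions of a finite element space. To converge for general $J$, it must be able to approximate every convex function. Choné and Le Meur [4, Theorem 4 and Corollary 5] discovered that this fails for $P_1$ elements on structured plane meshes: all the limits satisfy an extra inequality on their second derivatives. They conjectured that $P_2$ elements fail too. Wachsmuth [14] then proved that $P_2$ elements do converge under a geometric assumption on the meshes, which holds for instance for protected Delaunay meshes.

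We determine, in every dimension $d\ge2$, the degree from which no assumption of this kind is needed. The critical value is

$$k_d=2^{d-2}.$$

- If $k>k_d$, convex $P_k$ elements approximate every convex function on every shape-regular sequence of meshes. Quasi-uniformity is assumed only for $(d,k)=(2,2)$ and $(3,3)$. For smooth functions with a positive definite Hessian, the order of convergence is that of unconstrained approximation (Theorem 2).
- If $k\le k_d$, any sequence of meshes whose size tends to zero can be refined by one fixed pattern, and then slightly perturbed, so that the only limits of convex $P_k$ functions are *polynomials* of degree at most $k$. This operation preserves shape regularity and quasi-uniformity (Theorem 5).

The least degree that always works on shape-regular, quasi-uniform meshes is therefore the following.

| $d$ | 2 | 3 | 4 | 5 | 6 | 10 |
|---|---|---|---|---|---|---|
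| degree | 2 | 3 | 5 | 9 | 17 | 257 |

The exponential growth has a geometric origin. A suitable arrangement of facets around a face of codimension three forces a convex function to be differentiable there. The order of this forced contact can then be doubled each time the dimension of the face drops by one.

Section 2 deals with the degrees above $k_d$. Section 3 deals with the other degrees, extends both results to other second order constraints, and compares them with earlier work. Section 4 concludes.

## 2 Conformal approximation through finite elements of high degree

### 2.1 Generalities

Throughout, $d\ge2$, $k\ge1$, and $\Omega\subset\mathbb R^d$ is a compact convex polytope with nonempty interior. A *complex* is a finite family of simplices, closed under taking faces, any two of which meet in a common face. We allow the empty simplex, and we identify a simplex with its set of vertices when convenient. A *mesh* is a complex whose union is $\Omega$. Its *elements* have dimension $d$ and its *facets* have dimension $d-1$.

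Let $h_T$ be the diameter of the element $T$, and let $h=\max h_T$. A sequence of meshes is *regular* if $h\to0$ and the ratio of $h_T$ to the inradius of $T$ is bounded. It is *quasi-uniform* if $h/h_T$ is bounded. In a regular sequence, elements with a common vertex have comparable diameters. The positive constants $c,C$ depend only on $d$, $k$ and these bounds.

Let $V_k(\mathcal T)$ be the space of continuous functions that are polynomials of degree at most $k$ on each element of $\mathcal T$. Let $\mathcal C_k(\mathcal T)$ be the cone of convex functions in $V_k(\mathcal T)$. On an interior facet $f$, the *jump* $[v]_f$ is the sum of the inward normal derivatives of $v$ in the two adjacent elements. The following criterion is known [4, 14].

**LEMMA 1** *A function $v\in V_k(\mathcal T)$ is convex if and only if it is convex on each element and $[v]_f\ge0$ on each interior facet.*

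**Proof of Lemma 1.** Consider a segment in the interior of $\Omega$ that avoids the faces of codimension two and is transverse to the facets. Where it crosses $f$, the slope of $v$ jumps by a positive multiple of $[v]_f$. Such segments are dense, and $v$ is continuous. □

**THEOREM 2** *Let $k\ge k_d+1$ and let $(\mathcal T_n)$ be a regular sequence of meshes. If $(d,k)=(2,2)$ or $(3,3)$, assume also that it is quasi-uniform.*

*(i) There is a constant $C$ with the following property. Let $3\le m\le k+1$, let $u\in C^m(\Omega)$, and let $M$ bound its derivatives of order $m$. If $\nabla^2u\ge CMh^{m-2}I$ on $\Omega$, there is $v\in\mathcal C_k(\mathcal T_n)$ such that*

$$\|u-v\|_{L^\infty}+h\|\nabla(u-v)\|_{L^\infty}\le CMh^m .$$

*(ii) Every convex function $u$ on the interior of $\Omega$ is a locally uniform limit of functions $v_n\in\mathcal C_k(\mathcal T_n)$. The convergence can be made uniform if $u\in C(\Omega)$, and strong in $W^{1,p}$ if $u\in W^{1,p}$ with $1\le p<\infty$.*

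The hypothesis gives $k\ge d$, and the two exceptional pairs are exactly those with $k=d$. In the rest of this section, we work under the hypotheses of Theorem 2, with $m$ fixed, on one mesh of the sequence.

### 2.2 Differentiability along the faces of codimension three

**LEMMA 3** *Let $u\in C^m(\Omega)$, with derivatives of order $m$ bounded by $M$. There is $s\in V_k$ such that, on each element,*

$$\|\nabla^j(u-s)\|_{L^\infty(T)}\le CMh_T^{m-j},\qquad j=0,1,2.\tag{1}$$

*Moreover, if $d\ge3$, the polynomial pieces of $s$ around each face of dimension $d-3$ have the same gradient on that face.*

**Proof of Lemma 3.** For a nonempty face $G$ of codimension $\gamma\ge1$, set $r(G)=0$ if $\gamma\le2$, and $r(G)=2^{\gamma-3}$ otherwise. Then $r(G)+r(H)<k$ for all $G,H$. If $G\cap H$ is a nonempty proper face of both $G$ and $H$, we also have

$$r(G)+r(H)\le r(G\cap H).\tag{2}$$

Call *jet on $G$* the restriction to $G$ of all the derivatives of order at most $r(G)$. Expand a polynomial in the barycentric coordinates of an element $T\supset G$ as $q=\sum_{|\alpha|=k}q_\alpha\lambda^\alpha$. Let $w_G(\alpha)$ be the sum of the $\alpha_z$ over the vertices $z\notin G$. The jet of $q$ on $G$ vanishes if and only if $q_\alpha=0$ whenever $w_G(\alpha)\le r(G)$.

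Let $p_T$ be the Taylor polynomial of $u$ of degree $m-1$ at a point of $T$. We start from $s_T=p_T$ and modify these polynomials in $d$ steps, numbered $\ell=0,\dots,d-1$. Before step $\ell$, the $s_T$ have matching jets on all faces of dimension less than $\ell$.

For each face $G$ of dimension $\ell$, choose an element $T_G\supset G$. For $T\supset G$, expand $q=s_{T_G}-s_T$ on $T$ and set

$$q_{G,T}=\sum_{w_G(\alpha)\le r(G)}q_\alpha\lambda^\alpha .$$

Then $s_T+q_{G,T}$ has the same jet on $G$ as $s_{T_G}$.

We claim that $q_{G,T}$ has a zero jet on every other face $H$ of $T$ of dimension at most $\ell$. Let $w_G(\alpha)\le r(G)$ and $w_H(\alpha)\le r(H)$. We must show that $q_\alpha=0$, and we know that $q$ has zero jets on the proper faces of $G$. This settles the case $H\subset G$. Otherwise, $G\cap H$ is a proper face of both $G$ and $H$, and

$$w_{G\cap H}(\alpha)\le r(G)+r(H)<k.$$

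Hence $G\cap H$ is nonempty, and (2) gives $q_\alpha=0$.

Replacing each $s_T$ by $s_T+\sum_Gq_{G,T}$ therefore completes step $\ell$. After the last step, the pieces define a continuous function $s$ with the required gradients.

Finally, each step preserves a bound $\|s_T-p_T\|_{L^\infty(T)}\le CMh_T^m$, with a larger constant. Indeed, the Taylor polynomials of neighbouring elements differ by $O(Mh_T^m)$, the norms of polynomials on neighbouring elements are equivalent, and truncating the barycentric expansion is a bounded operation. Taylor's formula and the inverse inequalities now give (1). □

### 2.3 Correction of the jumps

For a simplex $G$ of the mesh, let $b_G$ be the product of the $P_1$ basis functions of its vertices. For a facet $f$, set

$$B_f=\sum_{z\text{ vertex of }f}b_{f\setminus\{z\}} .$$

**LEMMA 4** *There is $\psi\in V_k$ such that, for each element $T$ and each interior facet $f$ of $T$,*

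$$\|\nabla^j\psi\|_{L^\infty(T)}\le Ch_T^{m-j}\quad(j=0,1,2),\qquad [\psi]_f\ge c\,h_T^{m-1}B_f .$$

**Proof of Lemma 4.** Let $\phi=\sum_f|f|\,b_f\in V_d$, where the sum runs over all facets and $|f|$ is the measure of $f$. Number the vertices of $T$ from $0$ to $d$. Let $f_i$ be the facet opposite to vertex $i$, with outer unit normal $\nu_i$. Then $\nabla\lambda_i=-|f_i|\nu_i/(d|T|)$. On $f_0$, we have

$$\nabla\phi_{|T}=\sum_{j=1}^d\big(|f_0|\nabla\lambda_j+|f_j|\nabla\lambda_0\big)\,b_{f_0\setminus\{j\}} .$$

The inward normal derivative is therefore

$$-\nu_0\cdot\nabla\phi_{|T}=\sum_{j=1}^d\frac{|f_0||f_j|}{d|T|}\,(1+\nu_0\cdot\nu_j)\,b_{f_0\setminus\{j\}}\ \ge\ c\,h_T^{d-2}B_{f_0},\tag{3}$$

by regularity. Also $\|\nabla^j\phi\|_{L^\infty(T)}\le Ch_T^{d-1-j}$.

If $k=d$, the meshes are quasi-uniform, and $\psi=h^{m-d+1}\phi$ is suitable.

If $k\ge d+1$, let $h_z$ be the largest diameter of the elements containing the vertex $z$. Let $\mu\in V_1$ take the value $h_z^{m-d+1}$ at $z$. On $T$, $\mu$ is comparable to $h_T^{m-d+1}$, and $|\nabla\mu|\le Ch_T^{m-d}$. Set

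$$\psi=\mu\phi+A\sum_Th_T^m\,b_T\in V_{d+1}.$$

On $f_0$, we have $\phi=|f_0|b_{f_0}$, and the inward derivative of $b_T$ is at least $b_{f_0}/h_T$. By (3), the inward derivative of $\psi$ is at least

$$c\,h_T^{m-1}B_{f_0}+(A-C)\,h_T^{m-1}b_{f_0}.$$

We take $A=C$ and add the contributions of the two sides of the facet. □

### 2.4 Convergence

**Proof of Theorem 2.** Let $s$ be given by Lemma 3, and let $f$ be an interior facet of $T$. The jump $[s]_f$ is a polynomial of degree at most $k-1$ on $f$. By (1), it is bounded by $CMh_T^{m-1}$. It vanishes on the faces of $f$ of dimension $d-3$, if there are any.

Expand $[s]_f$ in barycentric monomials of degree $k-1$. Only monomials involving at least $d-1$ of the $d$ vertices of $f$ can occur, and each of them is at most $B_f$. Thus $|[s]_f|\le CMh_T^{m-1}B_f$. For a large enough constant $C'$, the function $v=s+C'M\psi$ satisfies

$$[v]_f\ge0,\qquad\|\nabla^j(u-v)\|_{L^\infty(T)}\le CMh^{m-j}\quad(j=0,1,2).\tag{4}$$

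Under the hypothesis of (i), $v$ is convex on each element, and Lemma 1 proves (i).

For (ii), fix an interior point $x_0$. Mollify the function $u(x_0+(1-\delta)(x-x_0))$ at a sufficiently small scale, and add $\delta|x|^2$. This gives smooth functions with positive definite Hessians on $\Omega$, which tend to $u$ in the required sense as $\delta\to0$. Apply (i) to each of them with $m=3$, and use a diagonal argument. □

## 3 Conformal approximation through finite elements of low degree

**THEOREM 5** *For each $d\ge2$, there is a triangulation $\widehat{\mathcal T}$ of the reference $d$-simplex with the following property. Let $(\mathcal S_n)$ be any sequence of meshes of $\Omega$ with $h\to0$. Subdivide each element of $\mathcal S_n$ by an affine copy of $\widehat{\mathcal T}$, according to an ordering of the vertices of $\mathcal S_n$. Then move the interior vertices of the resulting mesh.*

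*For almost every displacement smaller than some $\delta_n>0$, one obtains meshes $\mathcal T_n$ such that:*

*(i) if $(\mathcal S_n)$ is regular, or quasi-uniform, so is $(\mathcal T_n)$;*

*(ii) for every $k\le k_d$, the limits in the sense of distributions of functions $v_n\in\mathcal C_k(\mathcal T_n)$, along the sequence or any subsequence, are exactly the polynomials of degree at most $k$ that are convex on $\Omega$.*

The proof occupies Sections 3.1 to 3.4.

### 3.1 A geometrical obstruction

We write $\operatorname{cone}(\cdot)$ for the set of nonnegative linear combinations. Let $N$ be a three-dimensional vector space and $Q\subset N$ a finite set. A *lock with tips $Q$* consists of the vectors of $Q$ together with vectors $e_i,a_i$ ($i\in\mathbb Z/3$) and $p_q$ ($q\in Q$), subject to three conditions:

- the $e_i$ form a basis;
- there are positive numbers $\alpha_i,\beta_i,\gamma_i$ such that
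$$a_i=\gamma_ie_i-\alpha_ie_{i+1}-\beta_ie_{i+2},\qquad \beta_1\beta_2\beta_3<\alpha_1\alpha_2\alpha_3;\tag{5}$$
- $e_1$ and all the $p_q$ lie in the interior of $W=\operatorname{cone}(a_1,a_2,a_3)$.

The *bars* of the lock are the cones $\operatorname{cone}(a_i,e_{i+1})$ and $\operatorname{cone}(p_q,q)$. The three conditions are open. They are preserved by linear isomorphisms and by multiplying each vector by a positive number.

**LEMMA 6** *Let $g$ be a finite, convex, positively homogeneous function on a convex cone containing a lock with tips $Q$. If $g$ is linear on each bar, then it coincides with a linear form on $\operatorname{cone}(Q)$.*

**Proof of Lemma 6.** After subtracting a linear form, we may assume that $g(e_i)=0$ for all $i$. Since $\gamma_ie_i=a_i+\alpha_ie_{i+1}+\beta_ie_{i+2}$, subadditivity gives $g(a_i)\ge0$. With $s_i=\beta_i/\alpha_{i+1}$, we have

$$a_i+(\alpha_i+s_i\gamma_{i+1})\,e_{i+1}=s_i\,a_{i+1}+(\gamma_i+s_i\beta_{i+1})\,e_i .$$

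The left-hand side belongs to a bar, so $g(a_i)\le s_i\,g(a_{i+1})$. As $s_1s_2s_3<1$, all the $g(a_i)$ vanish. Hence $g\le0$ on $W$.

For any $z$ in the domain of $g$ and small $\varepsilon>0$, we have $e_1-\varepsilon z\in W$. Thus $0=g(e_1)\le\varepsilon g(z)$. So $g\ge0$ everywhere, and $g=0$ on $W$.

Finally, $p_q+\varepsilon q\in W$ for small $\varepsilon$, and linearity on the bar gives $g(q)=0$. Being nonnegative and subadditive, $g$ vanishes on $\operatorname{cone}(Q)$. □

**LEMMA 7** *Let $U\subset N$ be a convex cone with nonempty interior. Let $Q$ and $Z$ be disjoint finite subsets of $U\setminus\{0\}$, whose vectors all generate distinct rays. There is a lock with tips $Q$ whose other vectors lie in the interior of $U$. Its bars are two-dimensional, meet one another only at $0$, and contain no vector of $Z$.*

**Proof of Lemma 7.** Start from the model $\gamma_i=1$, $\alpha_i=1/2$, $\beta_i=1/4$. The matrix in (5) is then $I-A$, where $A\ge0$ has row sums $3/4$. Its inverse $I+A+A^2+\cdots$ has positive entries, so the $e_i$ are interior to $W$. The three bars $\operatorname{cone}(a_i,e_{i+1})$ therefore meet $\partial W$ only along the edges of $W$.

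These bars meet one another only at $0$. Indeed, suppose that $sa_i+te_{i+1}=s'a_{i+1}+t'e_{i+2}$ with nonnegative coefficients. The coordinate along $e_i$ gives $s=s'=0$, and then $t=t'=0$.

Choose $o$ in the interior of $U$, outside the span of any two vectors of $Q\cup Z$. The cones $\operatorname{cone}(o,q)$ meet one another only along the ray of $o$, and they avoid $Z$. By a linear map, we arrange that:

- $W$ is a narrow cone with $o$ in its interior;
- $W\setminus\{0\}$ lies in the interior of $U$ and avoids $Q\cup Z$;
- no edge of $W$ lies in one of the cones $\operatorname{cone}(o,q)$.

Each $\operatorname{cone}(o,q)$ then leaves $W$ along a ray that belongs to none of the three bars. Choose $p_q\in\operatorname{cone}(o,q)$ in the interior of $W$ and close enough to this ray. □

### 3.2 A reference mesh

We identify a point $x\in\mathbb R^d$ with $(x,1)\in E=\mathbb R^{d+1}$. Polynomials of degree at most $k$ then become *forms*, that is, homogeneous polynomials, of degree $k$ on $E$.

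For a simplex $\rho$ with $|\rho|$ vertices, let $\langle\rho\rangle$ be its linear span in $E$. Set $N_\rho=E/\langle\rho\rangle$, a space of dimension $d+1-|\rho|$, and let $\bar x$ be the class of $x$ in $N_\rho$. We abbreviate $\rho\cup\{x\}$ to $\rho x$, and $\rho\cup\{x,y\}$ to $\rho xy$.

A *simplicial fan* is a finite family of cones with linearly independent generators, closed under taking faces, any two of which meet in a common face. If $\rho$ belongs to a complex, the images in $N_\rho$ of the simplices containing $\rho$ generate such a fan, the *link* of $\rho$. We shall use the following published result.

**Completion theorem** (Rohrer [13]). *In a finite-dimensional real vector space, every simplicial fan is a subfamily of a simplicial fan that covers the whole space.*

The next lemma enlarges a link without subdividing any existing simplex.

**LEMMA 8** *Let $\rho$ be a nonempty simplex of a complex $K$, with barycentre $c_\rho$. Suppose that its link is enlarged to a simplicial fan by adding rays, represented by vectors $z_j\in\mathbb R^d$, and two-dimensional cones, each having at least one new ray as an edge. Set $y_j=c_\rho+\varepsilon z_j$.*

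*Add to $K$ the simplices $\rho y_j$, one simplex $\rho ab$ for each new cone $\operatorname{cone}(\bar a,\bar b)$, and all their faces. For small $\varepsilon>0$, the result is a complex.*

**Proof of Lemma 8.** First take a point common to two simplices containing $\rho$, old or new. By the fan property, its image in $N_\rho$ determines its barycentric coordinates at the vertices outside $\rho$. The remaining coordinates are then determined too. So the two simplices meet in a common face.

Next, let $\sigma\in K$ not contain $\rho$. Let $\tau\supset\rho$ be a new simplex, and let $\tau_0\in K$ be the face formed by its old vertices. Since $\sigma$ and $\tau_0$ meet in a common face, there is an affine function $\ell$ that is nonpositive on $\sigma$, nonnegative on $\tau_0$, and positive at the vertices of $\tau_0$ outside $\sigma$.

One of these vertices belongs to $\rho$, so $\ell(c_\rho)>0$. For small $\varepsilon$, we get $\ell(y_j)>0$ for all $j$. Hence $\tau\cap\sigma=\tau_0\cap\sigma$. There are finitely many pairs $(\sigma,\tau)$ to consider. □

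Let $n_d=\binom{k_d+d}{d}$. Triangulate a reference $(d-1)$-simplex using $n_d$ interior points and no other new vertex. Copy this triangulation onto each facet of the reference $d$-simplex $\widehat S$, by the affine map that respects the order of the vertices. Let $X\subset\partial\widehat S$ be the set of the new vertices, which we call the *marked points*.

**LEMMA 9** *This triangulation of $\partial\widehat S$ extends to a triangulation $\widehat{\mathcal T}$ of $\widehat S$ having subcomplexes $K_0\subset\dots\subset K_{d-2}$, where $K_0$ consists of the points of $X$, with the two properties below. For $\rho\in K_t$ with $|\rho|=t$, we write*

$$L(\rho)=\{x\notin\rho:\ \rho x\in K_t\},$$

*so that $L(\emptyset)=X$.*

*(A) If $t\le d-3$, there is a set $Y(\rho)$ of vertices outside $K_t$ such that $\rho xy\in K_{t+1}$ for all $x\in L(\rho)$ and $y\in Y(\rho)$. No nonzero form of degree $k_d$ on $N_\rho$ vanishes at all the $\bar y$, $y\in Y(\rho)$.*

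*(B) If $t=d-2$, there is a lock in $N_\rho$, made of images of vertices, whose bars belong to the link of $\rho$ in $\widehat{\mathcal T}$. For $d=2$, its tips are the points of $X$. For $d\ge3$, each $\bar x$ with $x\in L(\rho)$ is interior to the cone generated by the tips.*

**Proof of Lemma 9.** We first build a complex in $\widehat S$ that has the required simplices and meets $\partial\widehat S$ only at the points of $X$.

If $d=2$, apply Lemma 7 in $E$, with $U$ the cone over $\widehat S$, $Q=X$ and $Z=\emptyset$. The bars are cones over the required segments. From now on, let $d\ge3$.

*A generic choice.* Consider a simplicial fan whose cones have dimension at most two, in a space of dimension between $4$ and $d+1$. In any nonempty open set, we can choose $z_1,\dots,z_{n_d}$ so that:

- each $z_j$ lies outside the span of any three vectors taken among the generators of the fan and $z_1,\dots,z_{j-1}$;
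- no nonzero form of degree $k_d$ vanishes at all the $z_j$.

Indeed, both conditions hold outside a proper algebraic set.

Adding the rays of the $z_j$ and the cones $\operatorname{cone}(x,z_j)$, for any selection of old generators $x$, gives again a simplicial fan. To check this, add the $z_j$ one at a time. A vector common to $\operatorname{cone}(x,z_j)$ and an earlier cone has a zero coefficient on $z_j$, so it lies on the ray of $x$. A vector common to $\operatorname{cone}(x,z_j)$ and $\operatorname{cone}(x',z_j)$, with $x\neq x'$, has the same coefficient on $z_j$ in both, so it lies on the ray of $z_j$.

*The complexes $K_t$.* For $t=0$, make this choice in $E$, inside the open cone over $\widehat S$. After rescaling, it gives a set $Y(\emptyset)$ of interior points. Let $K_1$ be formed by the edges joining $X$ to $Y(\emptyset)$.

Suppose that $K_t$ has been built, has dimension $t$, and that $1\le t\le d-3$. Treat its simplices $\rho$ with $t$ vertices one after the other. The current complex has dimension at most $t+1$. So the link of $\rho$ has cones of dimension at most two, in a space of dimension $d+1-t\ge4$. Make the generic choice and add the cones $\operatorname{cone}(\bar x,z_j)$ for $x\in L(\rho)$. Lemma 8 realizes them by simplices $\rho xy_j$, and we set $Y(\rho)=\{y_j\}$. When every $\rho$ has been treated, we have $K_{t+1}$, and (A) holds.

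*The locks.* Let $\rho\in K_{d-2}$ have $d-2$ vertices. Then $N_\rho$ has dimension three, and the link of $\rho$ consists of the rays of $Z=\{\bar x:x\in L(\rho)\}$. Choose $Q$ by surrounding each vector of $Z$ with three nearby vectors. Apply Lemma 7, then Lemma 8. The added simplices consist of $\rho$ and new vertices, so they do not change the links of the other simplices of $K_{d-2}$ with $d-2$ vertices. We can thus treat every $\rho$ in turn, and (B) holds.

*The boundary.* We keep all the new vertices in the interior of $\widehat S$, so that each simplex has at most one vertex on $\partial\widehat S$. For small $\varepsilon$, this is automatic unless $\rho$ is a single point of $X$, since otherwise $c_\rho$ is interior. If $\rho$ is a point of $X$, we choose the new vectors in the open half-space of directions entering $\widehat S$. For the locks, this means taking that half-space as $U$; it contains $Z$. In the other cases, $U=N_\rho$.

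*Completion.* For every $d\ge2$, the complex just built and the triangulation of $\partial\widehat S$ together form a complex. Apply the completion theorem to the fan it generates in $E$. The boundary of the cone over $\widehat S$ is a union of cones of this fan. So each cone of full dimension in the completed fan lies on one side of that boundary. The cones lying inside define $\widehat{\mathcal T}$. □

Properties (A) and (B) are invariant under affine isomorphisms. They also survive small displacements of the vertices. To see this, identify $N_\rho$ with a fixed complement of $\langle\rho\rangle$. The vectors $\bar x$ then depend continuously on the vertices, and all the conditions are open.

### 3.3 Doubling the order of contact

**LEMMA 10** *Let $\mathcal T$ be a mesh of $\Omega$ containing a copy of the complex $\widehat{\mathcal T}$, possibly with displaced vertices, for which (A) and (B) hold. If $k\le k_d$, every $v\in\mathcal C_k(\mathcal T)$ coincides at the marked points of this copy with a polynomial of degree at most $k$.*

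**Proof of Lemma 10.** For a simplex $\sigma$ of $\mathcal T$, let $v_\sigma$ be the form of degree $k$ on $\langle\sigma\rangle$ that equals $v$ on $\sigma$. Let $\lambda_x$, $x\in\sigma$, be the coordinates on $\langle\sigma\rangle$ in the basis of the vertices. Set $r_t=2^{d-2-t}$. We prove the following statement by descending induction on $t$.

$(H_t)$ *For every $\rho\in K_t$ with $|\rho|=t$, there is a form $R_\rho$ of degree $k$ on $E$ such that, for all $x\in L(\rho)$, the form $R_\rho-v_{\rho x}$ on $\langle\rho x\rangle$ is divisible by $\lambda_x^{r_t+1}$.*

This will prove the lemma. Indeed, for $t=0$, the difference has degree $k\le r_0$ and is divisible by $\lambda_x^{r_0+1}$. It is therefore zero, and $R_\emptyset=v$ on $X$.

*The case $t=d-2$.* If $d=2$, then $k=1$. We apply Lemma 6 to the positively homogeneous extension of $v$ to the cone over $\Omega$.

Let $d\ge3$, and identify $N_\rho$ with the space of vectors of $\mathbb R^d$ orthogonal to $\rho$. For $p$ in the relative interior of $\rho$, set

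$$g_p(z)=\lim_{\varepsilon\downarrow0}\frac{v(p+\varepsilon z)-v(p)}{\varepsilon}.$$

This function is defined on the convex cone of the $z\in N_\rho$ that point into $\Omega$. It is convex and positively homogeneous. It is linear on each cone of the link of $\rho$, because $v$ is a polynomial on each simplex.

By (B) and Lemma 6, the vector $(g_p(\bar x))_{x\in L(\rho)}$ belongs to the range of the map $\ell\mapsto(\ell(\bar x))_{x\in L(\rho)}$, defined on the dual of $N_\rho$. The entries of this vector are polynomials in $p$ of degree at most $k-1$, since they are derivatives of the $v_{\rho x}$. Applying a fixed linear right inverse, we obtain linear forms $\ell_p$, polynomial in $p$ of degree at most $k-1$, such that $\ell_p(\bar x)=g_p(\bar x)$.

For $p$ in the affine hull of $\rho$ and $z\in N_\rho$, define

$$R_\rho(p+z)=v_\rho(p)+\ell_p(z).$$

This polynomial has degree at most $k$ and agrees with each $v_{\rho x}$ to first order along $\rho$. Its homogenization satisfies $(H_{d-2})$.

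*From $t+1$ to $t$.* Write $r=r_{t+1}$, so that $r_t=2r$. Fix $\rho\in K_t$ with $|\rho|=t$; we may assume that $L(\rho)$ is nonempty. Identify $N_\rho$ with a complement of $\langle\rho\rangle$ in $E$.

Let $x\in L(\rho)$ and $y\in Y(\rho)$. A vector of $\langle\rho xy\rangle$ has the form $s+\alpha\bar x+\beta\bar y$, with $s\in\langle\rho\rangle$, $\alpha=\lambda_x$ and $\beta=\lambda_y$. By (A) and $(H_{t+1})$, on this space,

$$R_{\rho x}\equiv v_{\rho xy}\pmod{\beta^{r+1}},\qquad R_{\rho y}\equiv v_{\rho xy}\pmod{\alpha^{r+1}}.\tag{6}$$

Fix $0\le j\le\min(k,2r)$ and set $i=\lfloor j/2\rfloor$. For a form $R$ of degree $k$, let $R^{(j)}(s;a,b)$ be the coefficient of $\alpha^{j-i}\beta^i$ in $R(s+\alpha a+\beta b)$. It is homogeneous of degrees $k-j$, $j-i$ and $i$ in $s$, $a$ and $b$ respectively. Both $i$ and $j-i$ are at most $r$, so (6) gives

$$R^{(j)}_{\rho x}(s;\bar x,\bar y)=R^{(j)}_{\rho y}(s;\bar x,\bar y).\tag{7}$$

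By (A), a form of degree $i\le k_d$ on $N_\rho$ is determined by its values at the $\bar y$: if it vanishes there, multiply it by a power of a linear form. Hence there are forms $\omega_{j,y}$ of degree $i$ such that

$$F=\sum_{y\in Y(\rho)}F(\bar y)\,\omega_{j,y}\quad\text{for every form $F$ of degree $i$ on $N_\rho$.}$$

Apply this to $F=R^{(j)}_{\rho x}(s;\bar x,\cdot)$, evaluate at $\bar x$, and use (7):

$$R^{(j)}_{\rho x}(s;\bar x,\bar x)=\sum_{y\in Y(\rho)}R^{(j)}_{\rho y}(s;\bar x,\bar y)\,\omega_{j,y}(\bar x).\tag{8}$$

The left-hand side is $\binom ji$ times the coefficient of $\alpha^j$ in $R_{\rho x}(s+\alpha\bar x)$. By (6) with $\beta=0$, this is also the coefficient of $\alpha^j$ in $v_{\rho x}(s+\alpha\bar x)$. The right-hand side is the value at $\bar x$ of a polynomial that does not depend on the choice of $x\in L(\rho)$.

We therefore define, for $s\in\langle\rho\rangle$ and $z\in N_\rho$,

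$$R_\rho(s+z)=\sum_{j=0}^{\min(k,2r)}\binom{j}{\lfloor j/2\rfloor}^{-1}\sum_{y\in Y(\rho)}R^{(j)}_{\rho y}(s;z,\bar y)\,\omega_{j,y}(z).$$

This is a form of degree $k$, whose $j$-th term has degree $j$ in $z$. By (8), $R_\rho(s+\alpha\bar x)$ and $v_{\rho x}(s+\alpha\bar x)$ have the same coefficients of $\alpha^j$ for all $j\le2r$. This is $(H_t)$. □

### 3.4 Non-convergence

**Proof of Theorem 5.** Order the vertices of $\mathcal S_n$. Map $\widehat{\mathcal T}$ onto each element by the affine map that respects the order. A facet receives the same triangulation from both sides, so we obtain a mesh. As the pattern is fixed, regularity and quasi-uniformity are preserved.

Now move the interior vertices by at most $\delta_n$. For small $\delta_n$, the piecewise affine displacement vanishes on $\partial\Omega$ and has Lipschitz constant less than $1$. The result is thus again a mesh of $\Omega$. We also take $\delta_n\le h(\mathcal S_n)$, and so small that:

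- diameters and inradii change by a factor of at most two;
- (A) and (B) still hold in every copy of $\widehat{\mathcal T}$.

In particular, (i) holds.

Each interior facet of $\mathcal S_n$ carries $n_d$ marked points, and all of them are free to move. For almost every displacement, the marked points of each such facet are unisolvent for the polynomials of degree at most $k_d$ on $\mathbb R^d$. Let $\mathcal T_n$ result from any such displacement.

Let $k\le k_d$ and $v_n\in\mathcal C_k(\mathcal T_n)$. Lemma 10 gives one polynomial for each element of $\mathcal S_n$. The polynomials of two adjacent elements agree at the marked points of their common facet, so they are equal. Any two elements are joined by a chain of adjacent ones. Consequently, there is a single polynomial $R_n$ of degree at most $k$ such that

$$v_n=R_n\quad\text{on the set $X_n$ of all the marked points.}\tag{9}$$

Every point of $\Omega$ lies within $2h(\mathcal S_n)$ of $X_n$.

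Suppose that $v_n\to u$ in the sense of distributions, along some subsequence. Since the $v_n$ are convex, $u$ is convex and the convergence is locally uniform in the interior of $\Omega$. Choose interior points $\xi_j$ that are unisolvent for degree $k$, and points $\xi_j^n\in X_n$ tending to $\xi_j$.

By (9), $R_n(\xi_j^n)\to u(\xi_j)$. The interpolation matrices tend to an invertible matrix, so $R_n$ tends to a polynomial $R$ of degree at most $k$. Approaching any interior point $\xi$ by points of $X_n$, and using (9) again, we get $u(\xi)=R(\xi)$.

Conversely, a polynomial of degree at most $k$ that is convex on $\Omega$ belongs to every $\mathcal C_k(\mathcal T_n)$. □

**COROLLARY 11** *Let $d\ge2$ and $k\ge1$. The following statements are equivalent.*

*(a) $k\ge2^{d-2}+1$.*

*(b) On every regular, quasi-uniform sequence of meshes of $\Omega$, every convex function is the limit, in the sense of distributions, of convex $P_k$ functions.*

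*(c) On every such sequence, and for every continuous functional $J:H^1\to\mathbb R$, the infimum of $J$ over $\mathcal C_k(\mathcal T_n)$ tends to its infimum over the convex functions of $H^1$.*

*If $d\ge4$, the word "quasi-uniform" may be omitted.*

**Proof of Corollary 11.** If (a) holds, Theorem 2 (ii) gives (b) and (c).

Otherwise, apply Theorem 5 to the uniform refinements of a mesh of $\Omega$, which are regular and quasi-uniform. The convex function $u(x)=e^{x_1}$ is not a limit along any subsequence. So (b) fails, and (c) fails for $J(v)=\|v-u\|_{H^1}^2$. □

### 3.5 Other second order constraints

Let $\Gamma$ be a closed convex cone of symmetric matrices. Assume that it contains the positive semi-definite matrices, and no matrix $-\nu\otimes\nu$ with $\nu\ne0$. Let $\mathcal C^\Gamma$ be the set of $u\in C(\Omega)$ such that $\langle\nabla^2u,\varphi\rangle\in\Gamma$ for every nonnegative test function $\varphi$ in the interior of $\Omega$. For example, the matrices with nonnegative trace give the continuous subharmonic functions.

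**THEOREM 12** *Under the hypotheses of Theorem 2, every function of $\mathcal C^\Gamma$ is a uniform limit of functions in $\mathcal C^\Gamma\cap V_k(\mathcal T_n)$. For $k\le k_d$, on the meshes of Theorem 5, the uniform limits of such functions are exactly the polynomials of degree at most $k$ that belong to $\mathcal C^\Gamma$.*

**Proof of Theorem 12.** The distributional Hessian of $v\in V_k$ is the sum of its elementwise Hessian and of the surface measures with densities $[v]_f\,\nu_f\otimes\nu_f$, where $\nu_f$ is a unit normal to $f$. Hence $v\in\mathcal C^\Gamma$ if and only if its elementwise Hessian lies in $\Gamma$ and its jumps are nonnegative.

Dilation and mollification preserve the constraint. For the first statement, it is thus enough to approximate $u=u_0+\delta|x|^2$, where $u_0\in\mathcal C^\Gamma$ is smooth and $\delta>0$. Take $v$ as in (4), with $m=3$. For small $h$, the matrix $\nabla^2v-\nabla^2u_0$ is positive definite on each element. So $v\in\mathcal C^\Gamma$.

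For the second statement, let $v_n\in\mathcal C^\Gamma\cap V_k(\mathcal T_n)$. By Lemma 1, $v_n$ is convex if $k=1$. If $k\ge2$, then $v_n+A_n|x|^2\in\mathcal C_k(\mathcal T_n)$ for $A_n$ large enough. In both cases, (9) holds for $v_n$ with some polynomial of degree at most $k$. We pass to the limit as in Theorem 5, and use that $\mathcal C^\Gamma$ is closed under uniform convergence. The converse inclusion is immediate. □

### 3.6 Comment on the bibliography

The obstruction of [4] concerns $d=2$ and $k=1$, and comes from the finiteness of the set of edge directions. Le Meur [9] gave a local version of it and studied the consistency of several discretizations of convexity and subharmonicity. For $d\ge3$ and $k\ge2$, the limits contain all the convex quadratics, so an obstruction cannot take the form of a linear inequality on the Hessian as it does in [4].

The closest positive result is that of Wachsmuth [14], summarized in [2, Section 3.1]. He proves convergence of $P_2$ elements on quasi-uniform meshes that carry a suitable $P_1$ function with positive jumps. The scheme of Section 2 is his: approximate, correct the jumps, and absorb the error in a strictly convex term. In our proof, the corrector of Lemma 4 requires no geometric assumption of that kind, but its jumps may vanish on the faces of codimension three. This is why Lemma 3 is needed. Theorem 5 shows that, for $d\ge3$, Wachsmuth's assumption cannot be replaced by regularity and quasi-uniformity alone.

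Lemma 3 is a variant of the construction of Hu, Lin and Wu [7], with the orders of smoothness $0,0,1,2,\dots,2^{d-3}$. The doubling condition (2) is taken from their work. Hu, Lin, Wu and Yuan [8] proved that such a condition is necessary for a superspline space to come from a finite element. That result concerns the construction of elements, whereas Theorem 5 concerns the limits of a whole cone of functions. Smoothness forced by the geometry of a mesh is a known phenomenon for splines; see [6].

The first three bars of a lock are adapted from the classical non-regular triangulation of two nested triangles [5]. Non-conformal methods, such as those of [1, 3, 10], and methods that adapt the triangulation to the function [11], are not subject to Theorem 5.

## 4 Conclusion

On regular, quasi-uniform meshes in dimension $d\ge2$, conformal approximation of convex functions always converges exactly when $k\ge2^{d-2}+1$. Below this degree, there are meshes on which only polynomials can be reached, and the failure persists for almost all small displacements of their interior vertices. In particular, the $P_2$ conjecture of [4] is false on every regular, quasi-uniform sequence in the plane, while its analogue is true on suitable sequences in every dimension $d\ge3$.

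Two limitations remain. First, the meshes of Theorem 5 are built for the purpose, and their regularity constant depends on $d$; low degrees do converge on special meshes [14]. Second, we have not decided whether quasi-uniformity can be dropped for $(d,k)=(2,2)$ and $(3,3)$.
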